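# Inference on Fused Treatment Coefficients in Optimal Trees without Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The fused optimal causal tree of Xie, Giorgio and Wang (2026) chooses a partition and a pattern of shared coefficients by global optimization, and then quantifies uncertainty as though both had been fixed in advance. We ask when this is justified. Consider a randomized trial whose noise has finite Fisher information, and a tree whose leaves share their treatment coefficients. We prove that ordinary least squares inference on these coefficients is asymptotically exact, and as precise as if the prognostic function were known, provided the tree approximates that function with $o(n)$ parameters. Standard arguments without sample splitting stop at $o(\sqrt n)$. The result extends to general nonconvex least squares fits and needs no Donsker condition, algorithmic stability or model recovery. For Gaussian-type noise, a fit of complexity $R$ and optimality gap $\Delta$ lies within $O_P(\sqrt{(1+\Delta)R}/n)$ of the oracle estimator, and a lower bound shows that the dependence on $\Delta R$ is sharp. Even for exact optima, the $\sqrt n$ threshold returns if the treatment coefficients are not fused or the noise is discrete. In the discrete case, adding a vanishing amount of noise to the outcomes repairs the estimator.

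## 1 INTRODUCTION

### 1.1 Motivation and Challenges

Causal trees usually obtain valid inference by growing the tree on one part of the sample and estimating effects on another (Athey and Imbens, 2016). Xie, Giorgio and Wang (2026) use the whole sample for both tasks. They fit a tree with linear leaves by mixed-integer optimization, with a penalty that makes leaves share coefficients. They then refit the selected model and report intervals and p-values, including those for treatment coefficients shared by all leaves. Their theory concerns prediction risk, which leaves the following question open.

> *When is inference on a fused treatment coefficient valid if the search for the tree is ignored?*

There are two obstacles.

(1) *The tree can adapt to the treatment assignment.* A search over trees with $M$ leaves can match chance imbalances between the arms. Uniform concentration bounds the resulting error in a shared coefficient by about $M/n$, which is negligible only for $M=o(\sqrt n)$. The fit is also discontinuous in the outcomes and need not recover any true partition.

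(2) *Solvers stop early.* Xie et al. allow one hour per run, so the returned tree is known to be optimal only up to a certified gap. Many trees may lie within that gap, each with its own treatment estimate.

### 1.2 Our Solution and Contributions

**The search can be ignored with up to $o(n)$ leaf parameters.** Suppose the tree has $M$ leaves, $p$ prognostic coefficients per leaf and $d$ split variables. If $M(p+\log d)=o(n)$ and the approximation error vanishes, the fused estimator is asymptotically equivalent to an oracle that knows the prognostic function (Theorem 4.4). The usual standard errors are then correct (Corollary 4.5). For fixed $d$, even a prespecified tree needs this condition to match the oracle.

**The result holds for general nonconvex least squares.** We show that all near-minimizers of a penalized least squares problem are simultaneously almost orthogonal to the randomized treatment (Theorem 4.3). A Glivenko–Cantelli condition on the nuisance class therefore suffices where a Donsker condition is customary.

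**The statistical cost of an optimality gap is determined.** An error of order $\sqrt{\Delta M}/n$ can occur within gap $\Delta$, and up to a logarithm nothing worse can occur when $p,d$ are fixed and the tree is well specified (Theorems 4.4 and 5.1). A gap of somewhat less than $n/M$ thus certifies the inference. We also show that neither fusion nor smoothness of the noise can be dropped.

### 1.3 Related Literature

Optimal trees were formulated as mixed-integer programs by Bertsimas and Dunn (2017), and Xu, Ghosh and Tan (2026) study their prediction risk. Seibold, Hothorn and Zeileis (2019) fit trees with global coefficients by an alternating heuristic. Neufeld, Gao and Witten (2022) and Nakamura (2026) obtain inference for selected nodes by conditioning on the selection event.

Our model is partially linear. The closest earlier result is that of Donald and Newey (1994): joint least squares over a *fixed linear* space of dimension $R=o(n)$ has a stochastic remainder of order $\sqrt R/n$. For randomized treatments, we obtain this remainder after a search over exponentially many spaces. General profile likelihood theory assumes Donsker conditions (Murphy and van der Vaart, 2000). Results for sparse adjustment without splitting require sparsity $o(\sqrt n)$, up to logarithms (Belloni, Chernozhukov and Hansen, 2014; Bloniarz et al., 2016).

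Known ways past that threshold include cross-fitting (Wager et al., 2016; Chernozhukov et al., 2018), leave-one-out stability (Chen, Syrgkanis and Austern, 2022), and convex penalties with Gaussian designs (Javanmard and Montanari, 2018; Bellec and Zhang, 2023). Gu (2026) treats general hypothesis classes with an unknown propensity score, using a new estimator. We know of no earlier result that passes the threshold for unmodified joint least squares over a general nonconvex class.

Our proof borrows three ideas. Subtracting the true effect leaves outcomes that are independent of the assignment (Rosenbaum, 2002). A random parameter value can be replaced by nearby deterministic ones, as in Le Cam's discretization device (see Bickel, 1982). Selection bias is controlled by the information used in selection (Russo and Zou, 2016). We combine these with the monotonicity of global minimizers, so that the estimator itself needs no discretization. The range of estimates over near-optimal models was studied by Coker, Rudin and King (2021).

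## 2 PROBLEM SETUP

We condition on the covariates $X_1,\dots,X_n\in\mathbb R^d$. Subject $i$ receives treatment $T_i\in\{0,1\}$ and has outcome

$$
Y_i=g_i^*+\xi_i\,\phi_i^\top\theta^*+\epsilon_i,\qquad \xi_i=T_i-\pi. \tag{1}
$$

Here $g^*\in\mathbb R^n$ is an unknown prognostic vector, and $\phi_i=\phi(X_i)\in\mathbb R^q$ lists the effect modifiers. The conditional treatment effect is $\phi_i^\top\theta^*$. The average effect in a subgroup $\mathcal A$ of the sample is

$$
\tau(\mathcal A)=\bar\phi_{\mathcal A}^\top\theta^*,\qquad \bar\phi_{\mathcal A}=|\mathcal A|^{-1}\sum_{i\in\mathcal A}\phi_i .
$$

**Assumption 2.1 (Randomization).** The $T_i$ are i.i.d. Bernoulli$(\pi)$, with $\pi\in(0,1)$ fixed and known. The $\epsilon_i$ are i.i.d., independent of the treatments, with mean zero and variance $\sigma^2\in(0,\infty)$.

**Assumption 2.2 (Effect modifiers).** The dimension $q$ is fixed, $\phi_i\in[-1,1]^q$, and $n^{-1}\sum_i\phi_i\phi_i^\top\succeq c_0I_q$ for a constant $c_0>0$.

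Both assumptions are in force throughout. Independence of noise and treatment is also part of the model of Xie et al. In asymptotic statements the noise law is fixed, while the covariates, $g^*$, $\theta^*$ and the tree size may depend on $n$.

Let $W$ be the $n\times q$ matrix with rows $\xi_i\phi_i^\top$ and columns $w_1,\dots,w_q$. For every assignment,

$$
W^\top W\succeq c_1nI_q,\qquad c_1=c_0\min(\pi,1-\pi)^2. \tag{2}
$$

Our benchmark is the oracle estimator that knows $g^*$:

$$
\theta^{o}=(W^\top W)^{-1}W^\top(Y-g^*).
$$

## 3 METHODOLOGY

### 3.1 Optimal trees with fused treatment coefficients

Consider axis-aligned trees of depth at most $K$, with $M=2^K\le n$ leaf positions and any minimum leaf size. Leaf $v$ predicts $\gamma_v^\top U(X_i)$, where $U(X_i)\in\mathbb R^p$ is a vector of prognostic regressors. Let $\mathcal G\subset\mathbb R^n$ be the set of all resulting prediction vectors. For $\lambda\ge0$, the fusion penalty is

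$$
J(g)=\lambda\min\sum_{j=1}^p\sum_{v\ne v'}\mathbf 1\{\gamma_{vj}\ne\gamma_{v'j}\},
$$

where the minimum is over representations of $g$. The estimator minimizes

$$
L(g,\theta)=\|Y-g-W\theta\|^2+J(g),\qquad g\in\mathcal G,\ \theta\in\mathbb R^q. \tag{3}
$$

For $U=\phi=(1,X)$, this is Algorithm 1 of Xie et al. with the treatment and interaction coefficients fused across all leaves, up to the scaling of $\lambda$. Centering $T$ changes nothing in that case, because it shifts every $\gamma_v$ by the same vector. Including group indicators in $\phi$ gives fusion within prescribed subgroups. In all cases, the tree and the fusion pattern of the prognostic coefficients are learned.

### 3.2 Inference with the selected tree held fixed

A *refitted solution* $(\hat g,\hat\theta)$ is obtained by fixing a tree and a fusion pattern and running ordinary least squares. Refitting a solver's output cannot increase (3). The *optimality gap* of the solution is

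$$
\Delta=L(\hat g,\hat\theta)-\inf L .
$$

Let $\hat S$ be the linear space of prognostic vectors allowed by the selected tree and pattern, and let $P_{\hat S}$ be the projection onto it. Regression software reports the covariance matrix $\hat\sigma^2\hat\Omega^{-1}$, where

$$
\hat\Omega=W^\top(I_n-P_{\hat S})W,\qquad
\hat\sigma^2=\frac{\|Y-\hat g-W\hat\theta\|^2}{n-\dim\hat S-q}.
$$

These formulas make no allowance for the search.

## 4 THEORETICAL INVESTIGATION

### 4.1 Notations

Norms are Euclidean and unnormalized, and $P_W$ projects onto the column space of $W$. Define the profile criterion, its oracle counterpart, and the suboptimality of $g$ at the true effect:

$$
\ell(\theta)=\min_{g\in\mathcal G}L(g,\theta),\qquad
\ell^o(\theta)=\|Y-g^*-W\theta\|^2,\qquad
\operatorname{gap}(g)=L(g,\theta^*)-\ell(\theta^*).
$$

The penalized approximation error is

$$
A=\min_{g\in\mathcal G}\{\|g-g^*\|^2+J(g)\}.
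$$

For a finite family $\mathcal S$ of subspaces, put $V(\mathcal S)=\max_{S\in\mathcal S}\dim S+\log|\mathcal S|$. For a deterministic $R$, let $\mathcal E_R$ be the event that

$$
|\langle z,g-g^*\rangle|\le R+\sqrt R\,\|g-g^*\|
\quad\text{for all }g\in\mathcal G,\ z\in\{\epsilon,w_1,\dots,w_q\}. \tag{4}
$$

This is the usual event behind a prediction error bound of order $R/n$.

### 4.2 Theoretical results

We use two levels of regularity for the noise.

**Assumption 4.1.** The noise has an absolutely continuous density $f$ with Fisher information $\mathcal I=\int (f')^2/f<\infty$.

**Assumption 4.2.** In addition, the noise is sub-Gaussian, $f>0$, and $|f'(x)/f(x)|\le C_f(1+|x|)$.

Laplace, logistic and finite-variance Student noise satisfy Assumption 4.1. Gaussian noise and finite Gaussian mixtures satisfy both assumptions.

#### 4.2.1 General least squares problems

In this subsection, $\mathcal G$ is any nonempty closed subset of $\mathbb R^n$, and $J:\mathcal G\to[0,\infty)$ is any lower semicontinuous function. Both may depend on the covariates, but not on the treatments or outcomes.

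**Theorem 4.3 (Near-minimizers are almost orthogonal to the treatment).** *Let $\max(1,A)\le R\le n$. Under Assumption 4.1, put $\kappa=\sqrt{n(1+\mathcal I)R}$. If Assumption 4.2 holds and $\mathcal G-g^*\subset\bigcup_{S\in\mathcal S}S$ with $V(\mathcal S)\le R$, one may instead put $\kappa=R$.*

*For each $t\ge1$, the following statements hold on $\mathcal E_R$, outside an event of probability at most $8qe^{-t}$.*

*(a) Simultaneously for all $g\in\mathcal G$,*

$$
\|W^\top(g-g^*)\|^2\le C\kappa\,\{t+\operatorname{gap}(g)\}.
$$

*(b) If $\kappa\le cn$, every pair $(\hat g,\hat\theta)$ with $W^\top(Y-\hat g-W\hat\theta)=0$ and optimality gap $\Delta$ satisfies*

$$
n\|\hat\theta-\theta^o\|^2\le C\,\frac{\kappa}{n}\,\big(t+\Delta+\|P_W\epsilon\|^2\big).
$$

*(c) For all $\theta\in\mathbb R^q$,*

$$
\big|\ell(\theta)-\ell(\theta^*)-\ell^o(\theta)+\ell^o(\theta^*)\big|
\le C\big(\kappa\|\theta-\theta^*\|^2+\sqrt{\kappa t}\,\|\theta-\theta^*\|\big).
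$$

*The constants $C,c>0$ depend only on $q$ and $c_1$, and, for the second choice of $\kappa$, on the constants in Assumption 4.2.*

Note that $\mathbb E\|P_W\epsilon\|^2=q\sigma^2$. Hence the global minimizer satisfies $\hat\theta-\theta^o=o_P(n^{-1/2})$ as soon as the theorem applies with $R=o(n)$ and $\mathbb P(\mathcal E_R)\to1$. Using (4) directly gives only $O_P(R/n)$.

For example, let $J=0$ and $g^*\in\mathcal G\subset[-1,1]^n$. Suppose that, for each $\eta>0$, the set $\mathcal G$ has an $\eta\sqrt n$-net of size $e^{o(n)}$. Apply Lemma A.1 to the lines spanned by $g-g^*$ for $g$ in the net. The left side of (4) is then uniformly $o_P(n)$, so the conclusion holds. This Glivenko–Cantelli entropy condition covers, for instance, bounded Lipschitz functions on a cube of any fixed dimension.

#### 4.2.2 Fused optimal trees

For the trees of Section 3.1, define

$$
R_n=M\{p+\log(2dn/M)\}+A.
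$$

Since $x\log(1/x)\to0$ as $x\to0$, we have $R_n=o(n)$ exactly when $M(p+\log d)=o(n)$ and $A=o(n)$.

**Theorem 4.4 (Oracle equivalence).** *Suppose $R_n=o(n)$. Let $(\hat g,\hat\theta)$ be a refitted solution, selected from the data in any way, with optimality gap $\Delta$.*

*(i) Under Assumption 4.1, if $\Delta=O_P(1)$, then $\hat\theta-\theta^o=o_P(n^{-1/2})$.*

*(ii) Under Assumption 4.2,*

$$
\|\hat\theta-\theta^o\|=O_P\!\left(\frac{\sqrt{(1+\Delta)R_n}}{n}\right).
$$

*(iii) Under Assumption 4.2, let $\lambda\in[0,\bar\lambda]$ be chosen from the data in any way, where $\bar\lambda\le n$ is deterministic. Then (ii) holds with $A$ evaluated at $\bar\lambda$ and with $\log n+\Delta$ in place of $1+\Delta$.*

*(iv) Let the noise be sub-Gaussian, possibly discrete. Before fitting, add independent $N(0,\eta_n^2)$ variables to the outcomes, where $\eta_n\to0$ and $n\eta_n^2/R_n\to\infty$. If $\Delta=O_P(1)$ for the modified data, then $\hat\theta-\theta^o=o_P(n^{-1/2})$.*

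Part (iii) accommodates the BIC tuning and the data-dependent scaling of $\lambda$ used by Xie et al.

The prognostic function need not be a tree. Suppose the covariates are i.i.d., $d$ and $p$ are fixed, the leaves have intercepts, $\lambda=0$, and the minimum leaf size is one. Step functions on boxes are dense in $L^2$, so $K\to\infty$ gives $A=o(n)$ almost surely. Part (i) then applies to *every* square-integrable prognostic function and *every* depth sequence with $K\to\infty$ and $2^K=o(n)$.

The requirement $Mp=o(n)$ cannot be relaxed in general. Even a prespecified prognostic space of dimension $\rho n$ inflates the asymptotic variance of least squares by $1/(1-\rho)$.

**Corollary 4.5 (Validity of the reported standard errors).** *Consider case (i), case (iv), case (ii) with $\Delta R_n=o_P(n)$, or case (iii) with $(\log n+\Delta)R_n=o_P(n)$. Then*

$$
\hat\sigma^{-1}\hat\Omega^{1/2}(\hat\theta-\theta^*)\ \xrightarrow{d}\ N(0,I_q).
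$$

*Consequently, with asymptotic probability at least $1-\alpha$, the intervals*

$$
\bar\phi_{\mathcal A}^\top\hat\theta\ \pm\ \hat\sigma\big(\chi^2_{q,1-\alpha}\,\bar\phi_{\mathcal A}^\top\hat\Omega^{-1}\bar\phi_{\mathcal A}\big)^{1/2}
$$

*cover $\tau(\mathcal A)$ for all subgroups $\mathcal A$ simultaneously, including the selected leaves.*

The structure of the treatment effect can also be learned from a finite list. For example, let $\phi$ contain the indicators of the cells of a fixed grid. Each effect tree on that grid, together with a fusion pattern, defines a subspace of $\mathbb R^q$.

**Corollary 4.6 (Learned effect subgroups).** *Suppose Assumption 4.1 holds and $R_n=o(n)$. Fix $\theta^*$ and finitely many subspaces $\Theta_r\subset\mathbb R^q$. Suppose that, among those containing $\theta^*$, a unique subspace $\Theta_{r^*}$ has the smallest dimension. Then*

$$
\hat r\in\arg\min_r\Big\{\min_{\theta\in\Theta_r}\ell(\theta)+\dim(\Theta_r)\log n\Big\}
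$$

*equals $r^*$ with probability tending to one, and Corollary 4.5 holds for the global minimizer within the selected subspace.*

## 5 CASE STUDY: A SPURIOUS SPLIT VARIABLE

The simulations of Xie et al. include a covariate that is strongly correlated with a true split variable. We use a design of this kind to show where the guarantees end.

**Design.** There are $m=M/2$ strata, labelled by $X_1\in\{1,\dots,m\}$. Stratum $j$ contains:

- two *blocks* of $k$ subjects each, with $(X_2,X_3)=(1,1)$ and $(-1,-1)$;
- a discordant subject $a_j$ with $(X_2,X_3)=(1,-1)$;
- a discordant subject $b_j$ with $(X_2,X_3)=(-1,1)$.

Take $\pi=1/2$, $\lambda=0$, $U=\phi=1$, minimum leaf size one, and $g^*=nX_1+X_2$. Then $g^*\in\mathcal G$, so $A=0$.

**Theorem 5.1 (Lower bounds).** *Suppose $M\to\infty$ and $M\log^2n=o(n)$.*

*(a) **Optimality gap.** Let the noise be $N(0,1)$, and let $\Delta_n\to\infty$ with $\Delta_n\le M$. With probability tending to one, some refitted solution with optimality gap at most $\Delta_n$ satisfies*

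$$
|\hat\theta-\theta^*|\ge c\sqrt{\Delta_nM}/n,
$$

*where $c>0$ is an absolute constant.*

*(b) **Discrete noise.** Let the noise be uniform on $\{-1,1\}$. With probability tending to one, every global minimizer of (3) satisfies*

$$
|\hat\theta-\theta^*|\ge M/(9n).
$$

*(c) **No fusion.** Remove the subjects $b_j$, and let $Y=nX_1+(1+T)X_2+\epsilon$ with $N(0,1)$ noise. Fit a globally optimal depth-$K$ tree in which each leaf has its own intercept and treatment coefficient. Let $\hat\tau$ be the average of the treatment coefficients, weighted by leaf size, and let $\bar\tau$ be the sample average effect. Then*

$$
\hat\tau-\bar\tau=-\Big[\tfrac32\{\Phi(-1)-\Phi(-2)\}+o_P(1)\Big]\frac Mn+O_P(n^{-1/2}),
$$

*where $\Phi$ is the standard normal distribution function.*

The design has only $2M$ distinct covariate vectors. By Lemma A.4, Theorem 4.3 therefore applies with $R=O(M)$, and part (a) matches the upper bound up to a constant. In this design, all refitted solutions within gap $\Delta_n$ match the oracle when $\Delta_nM\ll n$. When $\Delta_nM\gg n$, some are not even $\sqrt n$-consistent.

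In (b) and (c), the fitted model is correctly specified and optimized exactly, yet $\sqrt n$-consistency fails once $M\gg\sqrt n$. Theorem 4.4(iv) repairs (b). The data in (c) satisfy (1) with $\phi=(1,X_2)$, so the fused tree with these effect modifiers gives valid inference on $\bar\tau$ throughout the stated range.

## 6 DISCUSSION

For fused treatment coefficients in a randomized trial, global optimality can take the place of sample splitting. The solver's certificate then has a statistical meaning: the product of optimality gap and model complexity should be small compared with the sample size.

Our results concern least squares standard errors, and we have not analyzed the fixed-tree bootstrap. They do not cover unknown propensity scores, so they do not validate the observational case study of Xie et al. They also require a noise law that is the same in both arms. Finally, although the prognostic tree may use arbitrary thresholds, Corollary 4.6 selects effect subgroups from a finite list. Extending it to continuous thresholds remains open.

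## A Proof of the Theoretical Results

### A.1 Notations and Definitions

Constants $C,c$ may change from line to line, and $\circ$ denotes the entrywise product. For $h\in\mathcal H=\mathcal G-g^*$ and $z\in\mathbb R^n$, let

$$
Q_z(h)=\|h\|^2-2\langle z,h\rangle+J(g^*+h).
$$

Then

$$
L(g^*+h,\theta^*+v)=\ell^o(\theta^*+v)+Q_{\epsilon-Wv}(h),
\qquad
\operatorname{gap}(g^*+h)=Q_\epsilon(h)-\min Q_\epsilon. \tag{5}
$$

The function $Q_z$ is coercive and lower semicontinuous. Its set of minimizers is nonempty and compact, and has a closed graph as a function of $z$. Fix a Borel selection $H(z)$ from this set.

The trees of Section 3.1 fit this framework, because $\mathcal G$ and the sublevel sets of $J$ are finite unions of subspaces.

### A.2 Lemmas

The first lemma is standard.

**Lemma A.1.** *Let $\mathcal S$ be a deterministic finite family of subspaces, and let $\zeta$ have independent centered coordinates.*

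*(a) If the coordinates have sub-Gaussian norm at most $b$, then for $t\ge1$, with probability at least $1-e^{-t}$,*

$$
\max_{S\in\mathcal S}\|P_S\zeta\|^2\le Cb^2\{V(\mathcal S)+t\}.
$$

*(b) If the coordinates have a common fixed law with finite variance and $V(\mathcal S)=o(n)$, the maximum is $o_P(n)$.*

*Proof.* The unit sphere of $S$ has a $1/2$-net of size at most $5^{\dim S}$, and $\|P_S\zeta\|$ is at most twice the largest inner product of $\zeta$ with a net point. A union bound gives (a).

For (b), write $\zeta=\zeta'+\zeta''$, where $\zeta'_i$ is the centered version of $\zeta_i\mathbf 1\{|\zeta_i|\le b\}$. Part (a) gives $\max_S\|P_S\zeta'\|^2=o_P(n)$ for each fixed $b$. Also $\mathbb E\|\zeta''\|^2\le n\,\mathbb E[\zeta_1^2\mathbf 1\{|\zeta_1|>b\}]$. Let $b\to\infty$. ∎

The next lemma shows that a small leftover treatment effect reveals little about the assignment, however the data are processed.

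**Lemma A.2.** *Let $\varphi\in[-1,1]^n$, $|u|\le1$ and $t\ge1$ be deterministic. Put $w=\xi\circ\varphi$ and $z=\epsilon+uw$, and let $F:\mathbb R^n\to\mathbb R^n$ be any Borel map. Under Assumption 4.1, with probability at least $1-2e^{-t}$,*

$$
|\langle w,F(z)\rangle|\le C\big(|u|\sqrt\nu+\sqrt t\big)\|F(z)\|, \tag{6}
$$

*where $\nu=n(1+\mathcal I)$ and $C=2$.*

*If Assumption 4.2 holds and $F$ takes values in $\bigcup_{S\in\mathcal S}S$, then (6) holds for any $\nu\ge V(\mathcal S)$, with $C$ depending on the constants in that assumption.*

*Proof.* The pairs $(\xi_i,z_i)$ are independent. Given $z$, the $\xi_i$ are therefore independent, with means $\psi_i=\mathbb E[\xi_i\mid z_i]$ and ranges of length one. By Hoeffding's inequality conditional on $z$,

$$
|\langle\varphi\circ(\xi-\psi),F(z)\rangle|\le\sqrt t\,\|F(z)\| \tag{7}
$$

except with probability $2e^{-2t}\le e^{-t}$. It remains to bound $\langle\varphi\circ\psi,F(z)\rangle$. The $\psi_i$ are independent, centered and bounded by one.

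Fix $i$. Let $f_1$ and $f_0$ be the densities of $z_i$ given $T_i=1$ and $T_i=0$, and put $\bar f=\pi f_1+(1-\pi)f_0$. Bayes' rule gives

$$
\psi_i=\pi(1-\pi)\,\frac{f_1(z_i)-f_0(z_i)}{\bar f(z_i)}.
$$

The densities $f_1,f_0$ are translates of $f$ whose shifts differ by at most $|u|$. Since $\int\{(\sqrt f)'\}^2=\mathcal I/4$, we have $\int(\sqrt{f_1}-\sqrt{f_0})^2\le\mathcal Iu^2/4$. By Cauchy–Schwarz, $(\sqrt{f_1}+\sqrt{f_0})^2\le\bar f/\{\pi(1-\pi)\}$. Thus

$$
\mathbb E\psi_i^2=\pi^2(1-\pi)^2\int\frac{(f_1-f_0)^2}{\bar f}
\le\pi(1-\pi)\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le\frac{\mathcal Iu^2}{16}.
$$

Using $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{\|\psi\|^2}\le e^{n\mathcal Iu^2/8}$. So $\|\psi\|^2\le n\mathcal Iu^2/8+t$ except with probability $e^{-t}$. Cauchy–Schwarz and (7) give the first claim.

For the second claim, the posterior and prior log-odds of $T_i=1$ differ by $\log f_1(z_i)-\log f_0(z_i)$. One of these two terms is $\log f(\epsilon_i)$ and the other is $\log f(\epsilon_i\pm u\varphi_i)$. The logistic function is $1/4$-Lipschitz, so

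$$
|\psi_i|\le\tfrac14C_f|u|(2+|\epsilon_i|).
$$

Hence $\varphi_i\psi_i$ has sub-Gaussian norm at most $C|u|$. By Lemma A.1(a), except with probability $e^{-t}$,

$$
|\langle\varphi\circ\psi,F(z)\rangle|
\le\max_S\|P_S(\varphi\circ\psi)\|\,\|F(z)\|
\le C|u|\sqrt{V(\mathcal S)+t}\,\|F(z)\|.
$$

Combine this with (7) and $|u|\le1$. ∎

Lemma A.2 requires a deterministic $u$. The next lemma, which is where optimality is used, transfers the bound to solutions chosen from the data.

**Lemma A.3.** *For all $h\in\mathcal H$ and $y\in\mathbb R^n$,*

$$
\langle y,h\rangle\le\langle y,H(\epsilon+y)\rangle+\tfrac12\operatorname{gap}(g^*+h).
$$

*Proof.* Write $h'=H(\epsilon+y)$. Since $Q_{\epsilon+y}(\cdot)=Q_\epsilon(\cdot)-2\langle y,\cdot\rangle$, the inequality $Q_{\epsilon+y}(h')\le Q_{\epsilon+y}(h)$ gives

$$
2\langle y,h-h'\rangle\le Q_\epsilon(h)-Q_\epsilon(h')\le\operatorname{gap}(g^*+h).\qquad\blacksquare
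$$

**Lemma A.4.** *Trees of depth at most $K$ induce at most $(4+4dn_0/M)^M$ partitions of $n_0$ distinct points of $\mathbb R^d$.*

*Proof.* A node with $n'$ points can be divided in at most $1+dn'$ ways, including not at all. Given the earlier levels, the arithmetic–geometric mean inequality leaves at most $(1+dn_0/2^l)^{2^l}$ choices at level $l$. Now use $1+dn_0/2^l\le2^{K-l}(1+dn_0/M)$, together with $\sum_{l<K}2^l\le M$ and $\sum_{l<K}2^l(K-l)\le2M$. ∎

### A.3 Proof of Theorem 4.3

Take $\nu=n(1+\mathcal I)$ for the first choice of $\kappa$, and $\nu=R$ for the second. In both cases $\kappa=\sqrt{\nu R}\ge R$. We work on $\mathcal E_R$.

**A bound on the fits.** Let $z=\epsilon+uw_j$ with $|u|\le1$. By (4), for all $h\in\mathcal H$,

$$
|\langle z,h\rangle|\le2R+2\sqrt R\,\|h\|\le6R+\tfrac14\|h\|^2 .
$$

Thus $Q_z(h)\ge\frac12\|h\|^2-12R$. Evaluating $Q_z$ at a vector that attains $A$ gives $\min Q_z\le\frac32A+12R$. Since $A\le R$,

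$$
\|h\|^2\le51R+2\{Q_z(h)-\min Q_z\}. \tag{8}
$$

In particular, $\|H(z)\|\le8\sqrt R$.

**Part (a).** Put $u_l=2^l\sqrt{t/\kappa}$ and $t_l=4^lt=\kappa u_l^2$, for those integers $l\ge0$ with $u_l\le1$. Apply Lemma A.2 with $F=H$, $w=w_j$, $u=\pm u_l$ and deviation parameter $t_l$. The total failure probability is at most $4q\sum_le^{-4^lt}\le8qe^{-t}$. Outside the failure event, for all $j$, $l$ and both signs,

$$
|\langle w_j,H(\epsilon\pm u_lw_j)\rangle|
\le C\big(u_l\sqrt{\nu R}+\sqrt{t_lR}\big)\le C\kappa u_l .
$$

Lemma A.3 with $y=\pm u_lw_j$ now gives, for every $g=g^*+h\in\mathcal G$,

$$
|\langle w_j,h\rangle|\le C\kappa u_l+\frac{\operatorname{gap}(g)}{2u_l}. \tag{9}
$$

Let $\Gamma=t+\operatorname{gap}(g)$. There are two cases.

- If $\Gamma\le\kappa$, some admissible $l$ satisfies $u_l\le\sqrt{\Gamma/\kappa}<2u_l$. Then (9) gives $|\langle w_j,h\rangle|\le C\sqrt{\kappa\Gamma}$.
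- If $\Gamma>\kappa$, then $\Gamma>R$, and (8) with $z=\epsilon$ gives $\|h\|^2\le53\Gamma$. By (4), $|\langle w_j,h\rangle|\le9\sqrt{R\Gamma}\le9\sqrt{\kappa\Gamma}$.

Squaring and summing over $j$ proves (a).

**Part (b).** Put $\hat h=\hat g-g^*$ and $x=\|P_W\hat h\|$. The normal equations give

$$
W(\hat\theta-\theta^o)=-P_W\hat h,\qquad
L(\hat g,\theta^*)-L(\hat g,\hat\theta)=\|W(\hat\theta-\theta^*)\|^2=\|P_W(\epsilon-\hat h)\|^2 .
$$

Since $L(\hat g,\hat\theta)\le\ell(\theta^*)+\Delta$,

$$
\operatorname{gap}(\hat g)\le\Delta+2\|P_W\epsilon\|^2+2x^2. \tag{10}
$$

By (2) and part (a),

$$
c_1nx^2\le\|W^\top\hat h\|^2\le C\kappa\big(t+\Delta+2\|P_W\epsilon\|^2+2x^2\big).
$$

If $\kappa\le cn$ with $c$ small enough, the last term can be absorbed into the left side. Finally, $c_1n\|\hat\theta-\theta^o\|^2\le x^2$.

**Part (c).** Put $v=\theta-\theta^*$. By (5), the expression inside the absolute value equals

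$$
\min_{g\in\mathcal G}\{\operatorname{gap}(g)+2v^\top W^\top(g-g^*)\}.
$$

Choosing $g$ with zero gap and using (a) bounds this above by $2\|v\|\sqrt{C\kappa t}$. For any $g$, part (a) bounds the quantity in braces below by

$$
\operatorname{gap}(g)-2\|v\|\sqrt{C\kappa\operatorname{gap}(g)}-2\|v\|\sqrt{C\kappa t}
\ \ge\ -C\kappa\|v\|^2-2\|v\|\sqrt{C\kappa t}.\qquad\blacksquare
$$

### A.4 Proof of Theorem 4.4

For each tree partition, take the span of $g^*$ and all vectors that are linear in $U$ on each leaf. Let $\mathcal S$ be this family of subspaces. Its union contains $\mathcal H$, and each member has dimension at most $Mp+1$. Lemma A.4 gives $V(\mathcal S)\le CR_n$. The event $\mathcal E_R$ holds whenever

$$
\max_{S\in\mathcal S}\|P_Sz\|^2\le R\qquad\text{for all }z\in\{\epsilon,w_1,\dots,w_q\}. \tag{11}
$$

(i) By Lemma A.1, the maxima in (11) are $o_P(n)$. Hence there is a deterministic $R=o(n)$, with $R\ge\max(1,A)$, for which (11) has probability tending to one. Then $\kappa=\sqrt{n(1+\mathcal I)R}=o(n)$. Apply Theorem 4.3(b) with an arbitrarily large fixed $t$.

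(ii) Fix $t$ and take $\kappa=R=C(R_n+t)$. By Lemma A.1(a), (11) fails with probability at most $(q+1)e^{-t}$. Apply Theorem 4.3(b), noting that $R_n\ge1$ and $\|P_W\epsilon\|^2=O_P(1)$.

(iii) For large $n$, the penalty counts at most $pM^2\le n^2$ pairs. Rounding $\lambda$ down to a multiple of $n^{-2}$ lowers every value of $L$ by at most one. It therefore increases the optimality gap by at most one. There are at most $n^3+1$ rounded values, and for each the approximation error is at most its value at $\bar\lambda$.

Apply the argument for (ii) to all rounded values with $t=4\log n$, and take a union bound. Because $R_n\ge M\log(2n/M)\ge\log(2n)$, we still have $R\le CR_n$.

(iv) The modified noise is sub-Gaussian uniformly in $n$, so (11) holds with $R=C(R_n+t)$ as in (ii). Its Fisher information is at most $\eta_n^{-2}$, since convolution does not increase Fisher information. The first choice of $\kappa$ gives

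$$
\kappa/n\le\sqrt{(1+\eta_n^{-2})R/n}\to0.
$$

For this choice, the constants in Theorem 4.3 do not depend on the noise law. So $\hat\theta$ is within $o_P(n^{-1/2})$ of the oracle for the modified outcomes. That oracle differs from $\theta^o$ by $O_P(\eta_n/\sqrt n)$. ∎

### A.5 Proofs of Corollaries 4.5 and 4.6

*Corollary 4.5.* In each case, Theorem 4.4 gives $\hat\theta-\theta^o=o_P(n^{-1/2})$. The space $\hat S$ lies in a member of $\mathcal S$, so (11) gives $\hat\Omega=W^\top W+o_P(n)$.

Equations (8) and (10) give $\|\hat g-g^*\|^2=o_P(n)$. Also $\|W(\hat\theta-\theta^*)\|^2=O_P(1)$ and $\dim\hat S\le Mp=o(n)$. Hence $\hat\sigma^2\to\sigma^2$ in probability.

The rows of $W$ are bounded and (2) holds. Lindeberg's theorem, conditional on the treatments, therefore gives

$$
\sigma^{-1}(W^\top W)^{1/2}(\theta^o-\theta^*)\xrightarrow{d}N(0,I_q).
$$

Slutsky's lemma proves the limit. The simultaneous intervals follow by Cauchy–Schwarz. ∎

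*Corollary 4.6.* With $v=\theta-\theta^*$, we have

$$
\ell^o(\theta)-\ell^o(\theta^*)\ge\tfrac12\|Wv\|^2-2\|P_W\epsilon\|^2.
$$

Apply Theorem 4.3(c) with $\kappa=o(n)$, as in the proof of Theorem 4.4(i). Uniformly in $\theta$,

$$
\ell(\theta)-\ell(\theta^*)\ge\tfrac14c_1n\|\theta-\theta^*\|^2-O_P(1). \tag{12}
$$

If $\theta^*\in\Theta_r$, the minimum of $\ell$ over $\Theta_r$ is thus $\ell(\theta^*)+O_P(1)$. Otherwise it exceeds $\ell(\theta^*)+cn$ with probability tending to one. Since $1\ll\log n\ll n$, the criterion selects $r^*$. Now apply Corollary 4.5 in a suitably scaled basis of $\Theta_{r^*}$. ∎

### A.6 Proof of Theorem 5.1

The growth condition says that $k/\log^2n\to\infty$. By sub-Gaussian tail bounds and a union bound, the following hold with probability tending to one:

- $\max_i|\epsilon_i|\le C\sqrt{\log n}$;
- each arm of each block has $k/2+O(\sqrt{k\log n})$ subjects;
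- the noise average in each such arm is $O(\sqrt{\log n/k})$.

We work on this event, and all error terms below are uniform over strata.

Call a partition *regular* if it separates the strata and divides each one into two leaves, using either $X_2$ or $X_3$. Every regular partition is feasible at depth $K$, with $K-1$ balanced levels of splits on $X_1$.

**Step 1: optimal partitions are regular.** In (a) and (b), this claim concerns the minimizers of $L(\cdot,\theta^*)$, which fit leaf means to $e=g^*+\epsilon$. In (c), it concerns the fit of a separate mean to each arm of each leaf.

Call the blocks and the discordant subjects *atoms*. No tree divides an atom. Define the *excess* of a leaf as its residual sum of squares minus the residual sums of squares of its atoms, each fitted separately. Excesses are nonnegative.

A stratum split by $X_2$ has total excess at most $C\log n$. An optimal partition therefore has total excess at most $Cm\log n=o(n^2)$. Fitting subjects from different strata with a common mean creates excess at least $cn^2$, so an optimal partition never does this. Because each block contains both arms, a leaf containing a block lies in a single stratum. Any other leaf meets at most two strata.

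Suppose $r$ strata have both their blocks in one leaf. Each such leaf has excess at least $ck$. The blocks occupy $2m-r$ leaves, so at most $r$ nonempty leaves contain no block. Call a stratum *exceptional* if its blocks share a leaf or if it meets a leaf without a block. There are at most $3r$ exceptional strata, and together they form a union of leaves.

Every other stratum consists of two leaves with one block each. A box containing both discordant subjects contains the whole stratum. Hence these two leaves are the ones given by $X_2$ or by $X_3$.

Resplitting the exceptional strata by $X_2$ produces a regular partition and lowers the total excess by at least $r(ck-3C\log n)$. Optimality forces $r=0$, so there are no exceptional strata.

**Step 2: near-ties in (a) and (b).** Let $s=2k+2$ be the stratum size. Define

$$
D_j=e_{a_j}-e_{b_j}=2+\epsilon_{a_j}-\epsilon_{b_j},\qquad
B_j=\sum_{i\text{ in the blocks of }j}X_{i2}e_i=(1+o(1))s .
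$$

Within a stratum, $X_2$ and $X_3$ have sum zero and squared norm $s$. Writing $\bar e_j$ for the stratum mean, the two possible fits are

$$
\bar e_j+\frac{B_j+D_j}{s}X_2
\qquad\text{and}\qquad
\bar e_j+\frac{B_j-D_j}{s}X_3 .
$$

Their residual sums of squares differ by $4|B_jD_j|/s\le5|D_j|$. The inner product of their difference with $\xi$ is

$$
\frac{2B_j}{s}(\xi_{a_j}-\xi_{b_j})+\frac{D_j}{s}\sum_{i\text{ in stratum }j}\xi_i(X_{i2}+X_{i3}).
$$

The second term has magnitude at most $|D_j|$. The whole expression thus has magnitude at least one whenever $T_{a_j}\ne T_{b_j}$ and $|D_j|\le1/2$.

For $0\le\delta\le1/2$, let $N_\delta$ count the strata with $T_{a_j}\ne T_{b_j}$ and $|D_j|\le\delta$. Start from a minimizer of $L(\cdot,\theta^*)$. Reset the splits in these strata, once to maximize and once to minimize the inner product of the fit with $\xi$. Both resulting fits have gap at most $5\delta N_\delta$, and their inner products with $\xi$ differ by at least $N_\delta$. So one of them, $\tilde g$, satisfies

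$$
\operatorname{gap}(\tilde g)\le5\delta N_\delta,\qquad
|\langle\xi,e-\tilde g\rangle|\ge N_\delta/2. \tag{13}
$$

**Step 3: proof of (a).** Take $\delta=\frac13\sqrt{\Delta_n/M}$. The variables $D_j$ are i.i.d. $N(2,2)$ and independent of the treatments, and $m\delta\to\infty$. Hence $cm\delta\le N_\delta\le m\delta$ with probability tending to one. By (13), $\operatorname{gap}(\tilde g)\le5m\delta^2\le\Delta_n/2$.

Refit the leaf means and $\theta$ jointly on the partition of $\tilde g$. The resulting criterion is at most $\ell(\theta^*)+\Delta_n/2$. By (12), $\ell(\theta^*)-\inf L=O_P(1)$. So the optimality gap is at most $\Delta_n$ with probability tending to one.

Let $P$ project onto the vectors that are constant on these leaves, so that $\tilde g=Pe$. Since $\|\xi\|^2=n/4$, the refitted coefficient satisfies

$$
|\hat\theta-\theta^*|=\frac{|\langle\xi,e-\tilde g\rangle|}{\|(I_n-P)\xi\|^2}
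\ge\frac{2N_\delta}{n}\ge\frac{c\sqrt{\Delta_nM}}{n}.
$$

**Step 4: proof of (b).** Take $\delta=0$. Now $\mathbb P(D_j=0)=1/4$, so $N_0=(1+o_P(1))M/16$. By (13), $\tilde g$ has gap zero. For any global minimizer $(\hat g,\hat\theta)$,

$$
\ell(\theta^*)-\|\xi\|^2(\hat\theta-\theta^*)^2
\le L(\hat g,\hat\theta)
\le\min_\theta L(\tilde g,\theta)
=\ell(\theta^*)-\frac{\langle\xi,e-\tilde g\rangle^2}{\|\xi\|^2}.
$$

The first inequality uses the normal equation for $\hat\theta$ and $L(\hat g,\theta^*)\ge\ell(\theta^*)$. Hence

$$
|\hat\theta-\theta^*|\ge\frac{2N_0}{n}=(1+o_P(1))\frac{M}{8n}.
$$

**Step 5: proof of (c).** By Step 1, the only choice in a stratum is whether $a=a_j$ joins the block with $X_2=1$, which is correct, or the block with $X_2=-1$.

Adding a response $y$ to a cell with $N$ responses and mean $\bar y$ raises the residual sum of squares by $N(y-\bar y)^2/(N+1)$. The two choices therefore cost

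$$
\epsilon_a^2+o(1)\qquad\text{and}\qquad(\epsilon_a+2+2T_a)^2+o(1).
$$

The wrong block is chosen if $\epsilon_a<-(1+T_a)-o(1)$, and the correct one if $\epsilon_a>-(1+T_a)+o(1)$.

Let $\bar Y_{\pm,0}$ and $\bar Y_{\pm,1}$ be the arm means of the two blocks, and put $\mu_\pm=\bar Y_{\pm,1}-\bar Y_{\pm,0}=\pm1+o(1)$. If $a$ joins block $\pm$, the stratum contributes

$$
k(\mu_++\mu_-)+\mu_\pm+2(2T_a-1)\big(Y_a-\bar Y_{\pm,T_a}\big)+o(1)
$$

to $n\hat\tau$. A wrong choice changes this contribution by

$$
-2+4(2T_a-1)(1+T_a)+o(1),
$$

which is $6+o(1)$ for a treated subject and $-6+o(1)$ for a control.

Let $\tau^\dagger$ be the same estimator computed on the true partition. By the law of large numbers over strata,

$$
\frac{n(\hat\tau-\tau^\dagger)}{m}\ \xrightarrow{P}\ 3\Phi(-2)-3\Phi(-1).
$$

Given any assignment with the arm sizes stated at the start of the proof, $\tau^\dagger$ has mean $\bar\tau$ and variance $O(1/n)$. Substituting $m=M/2$ completes the proof. ∎
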